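# Thin Junction Trees via Graph Cuts: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction trees with small cliques support fast exact inference, which makes them a natural target for structure learning. Shahaf, Chechetka and Guestrin build such trees by cutting a weighted graph recursively. Their main guarantee is that the resulting algorithm, *findJT*, always returns a junction tree of treewidth at most $k$, in time polynomial in both $k$ and the number of variables. Their analysis tracks the treewidth of an auxiliary graph and a three-way classification of the edges.

In this paper, we prove the same guarantee for the same algorithm by one induction on the number of vertices. The first vertex of an elimination order supplies a cut, and one new edge joins the trees built on its two sides. The correctness proof uses no result about treewidth or chordal graphs. We also give complete proofs of the running-time bound and of the guarantees for a single separator.

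## 1 Introduction

A learned graphical model is useful only if we can answer queries with it. In a junction tree, the cost of exact inference is governed by the largest clique, so one would like to bound the clique size during learning. However, scoring all candidate cliques for $n$ variables and treewidth $k$ means examining $\binom{n}{k+1}$ sets.

Shahaf et al. [2009], henceforth SCG, avoid this enumeration. Their algorithm rounds a linear program to split the variables into two weakly connected sides and a separator of size at most $k$. It gives infinite weight to the pairs inside the separator and recurses on each side together with the separator. The difficulty is that infinite edges accumulate, and they could leave a large set that has no finite cut. To prevent this, the algorithm tests each proposed separator with the min-fill heuristic, and it has a fallback for when no proposal passes.

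We take the main theorem of SCG to be that this recursion always succeeds (their Proposition 5.4) and takes polynomial time (their Claim 5.5). Their argument has two layers. The first is existential: while the infinite edges have treewidth at most $k$, some cut preserves this bound and reduces the set of undecided edges, and preserving the bound yields a junction tree. The second explains how min-fill provides a usable cut.

In this paper, we show that the first layer can be removed. Everything needed can be read off the elimination order that min-fill has already computed.

Our contributions are:

- A proof that *findJT* returns a junction tree of treewidth at most $k$, by a single induction from the definitions (Proposition 4.2).
- An explicit bound of $\max(0,n-k-1)$ on the number of separator searches, which gives the running time (Claim 4.3).

Section 3 proves the guarantees of SCG for a single separator. Those arguments were already short. We write them out for completeness and do not claim to simplify them.

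## 2 Junction Trees and Cuts

The input is an integer $k\ge 0$ and an undirected graph $G=(V,E)$ on $n\ge1$ vertices, with finite non-negative rational edge weights $w$. In structure learning the weights are mutual informations, but their origin plays no role here.

**Definition 2.1 (Junction Tree)** *A junction tree on a set $U$ is a tree whose nodes are labeled by subsets of $U$, called bags, such that for each $x\in U$ the bags containing $x$ form a nonempty connected subtree. It is a $k$-JT if every bag has at most $k+1$ elements.*

The connectivity condition is the running intersection property. We say "bag" in order to reserve "clique" for graphs.

**Definition 2.2 (Cut)** *A cut $(A,B|S)$ of $U$ consists of three disjoint sets with union $U$, where $A$ and $B$ are nonempty. Its weight $w(A,B)$ is the total weight of the edges between $A$ and $B$.*

The algorithm creates edges of infinite weight, which we call *∞-edges*. A cut is *finite* if no ∞-edge joins $A$ to $B$. An *∞-clique* is a set all of whose pairs are ∞-edges. In particular, every set of at most one vertex is an ∞-clique.

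## 3 Finding a Single Separator

In this section we describe how candidate cuts of $G[U]$ are produced. The correctness of the recursion does not depend on the two statements proved here.

### 3.1 The Linear Program and Its Rounding

For distinct $a,b\in U$, SCG solve

$$
\begin{aligned}
\min\quad & \textstyle\sum_e w_e c_e\\
\text{s.t.}\quad & \textstyle\sum_v s_v\le k,\qquad s_a=s_b=d_a=0,\qquad d_b=1,\\
& d_v\le d_u+s_u+c_{uv}\quad\text{for both orientations of each edge } uv,\\
& 0\le c_e,s_v,d_v\le 1.
\end{aligned}
$$

On ∞-edges we require $c_e=0$ and read $\infty\cdot0$ as $0$. Infeasible pairs $a,b$ are skipped. Let $OPT_{LP}$ be the optimal value, and let $OPT_{IP}$ be the optimal value over integer points. A finite cut with $a\in A$, $b\in B$ and $|S|\le k$ gives an integer point of the same weight: let $d$, $s$ and $c$ indicate $B$, $S$ and the cut edges.

Given an optimal solution and a radius $\rho\in[0,1)$, put

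$$A_\rho=\{v: d_v+s_v\le\rho\},\qquad S_\rho=\{v: d_v<\rho<d_v+s_v\},$$

and let $B_\rho$ be the rest of $U$. Then $a\in A_\rho$, $b\in B_\rho$, and $d_v\ge\rho$ for all $v\in B_\rho$.

**Proposition 3.1 (SCG, Proposition 4.3)** *For uniformly random $\rho$, we have $\mathbb E\,w(A_\rho,B_\rho)\le OPT_{LP}\le OPT_{IP}$ and $\mathbb E\,|S_\rho|\le k$.*

*Proof:* A vertex $v$ lies in $S_\rho$ with probability at most $s_v$. Name the ends of an edge $uv$ so that $d_u\le d_v$. If $u\in A_\rho$ and $v\in B_\rho$, then $d_u+s_u\le\rho\le d_v$, which has probability at most $c_{uv}$. The opposite placement forces $d_v\le\rho\le d_u$, which has probability zero. Summing over vertices and over edges gives the two bounds on expectations. Relaxing integrality cannot increase the optimum. ∎

### 3.2 Greedy Derandomization

The procedure *roundCut* forms a candidate for each $\rho<1$ among the numbers $d_v$ and $d_v+s_v$. It sets $A=A_\rho$. From $U\setminus(A\cup\{b\})$ it places in $S$ the $k$ vertices $v$ with largest $w(A,\{v\})$, or all of them if there are fewer than $k$. The remaining vertices form $B$.

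**Claim 3.2 (SCG, Claim 4.4)** *For every $\rho\in[0,1)$ with $|S_\rho|\le k$, some candidate has weight at most $w(A_\rho,B_\rho)$.*

*Proof:* Let $\rho'$ be the largest value $d_v+s_v$ that is at most $\rho$. It exists because $d_a+s_a=0$. The candidate for $\rho'$ has $A=A_\rho$. For this $A$, the cut with separator $S$ weighs $\sum_{v\in U\setminus(A\cup S)}w(A,\{v\})$. The greedy choice minimizes this sum over all $S\subseteq U\setminus(A\cup\{b\})$ of size at most $k$, and $S_\rho$ is one such set. ∎

## 4 Analysis of the Recursion

We now turn to the main guarantee, beginning with the remaining parts of the algorithm.

The *min-fill* heuristic repeatedly selects a vertex, joins its remaining neighbors pairwise, and sets the vertex aside. It reports the largest number of remaining neighbors that any selected vertex had. The *filled graph* consists of the original and added edges, with the vertices ordered as they were selected. The selection rule will not matter.

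The test *checkValid* takes the graph of ∞-edges, tentatively adds all pairs of a proposed separator $S$, and accepts if min-fill reports at most $k$. It may be run on $U$ or on all of $V$.

The procedure *findSeparator* solves the LP for $k+1$ choices of $a$ and all $b\neq a$, and applies *roundCut* to the best solution. It returns the lightest finite candidate that *checkValid* accepts. If there is none, it *fails*, and the algorithm falls back on a separator from the previously accepted filled graph $H$. Here a *separator of $H[U]$* is a clique $S\subseteq U$ of $H$ such that $|S|\le k$ and $H[U\setminus S]$ is disconnected. SCG leave the choice of separator open, so we allow any choice.

> **Algorithm 1:** *findJT*$(U,H)$
>
> 1. **if** $G[U]$ is disconnected **then** let $A$ be one component, $B=U\setminus A$, $S=\emptyset$, and **go to** line 6
> 2. **if** $|U|\le k+1$ **then** record $U$ as a bag and **return**
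> 3. **if** *findSeparator* returns a cut $(A,B|S)$ of $U$ **then** replace $H$ by the filled graph from the test that accepted $S$
> 4. **else** let $S$ be a separator of $H[U]$,
> 5. &emsp; and let $(A,B)$ be a minimum cut of $G[U\setminus S]$
> 6. make every pair in $S$ an ∞-edge of $G$
> 7. *findJT*$(A\cup S,H)$; *findJT*$(B\cup S,H)$

This is Algorithm 3 of SCG with two changes of notation. Components are split off one at a time, and the filled graph used by the fallback is an explicit argument. The first call has $U=V$ and $H$ edgeless, which is the output of min-fill when there are no ∞-edges.

### 4.1 Correctness

**Definition 4.1 (Certificate)** *A certificate for $U$ is a graph $H$ on an ordered vertex set containing $U$, such that:*

1. *the later neighbors of each vertex form a clique of size at most $k$;*
2. *every ∞-edge inside $U$ is an edge of $H$.*

This just describes what an accepting run of *checkValid* produces. In a filled graph, the later neighbors of a vertex are exactly those that were counted and joined when it was set aside.

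**Proposition 4.2 (SCG, Proposition 5.4)** *On every input, findJT terminates, and the recorded sets are the bags of a $k$-JT on $V$.*

*Proof:* We prove the following by induction on $|U|$.

> If $H$ is a certificate for $U$, then *findJT*$(U,H)$ terminates, and its bags can be arranged into a $k$-JT on $U$. Every subset of $U$ that is an ∞-clique when the call starts lies in one of these bags.

The edgeless graph is a certificate for the first call, so this suffices. If line 2 records $U$, the one-bag tree works. Suppose it does not.

**Cutting.** We show that the call obtains a finite cut with $|S|\le k$, and that $H$ is a certificate for $U$ after line 6. For a cut from line 1 or line 3, this holds by construction.

In the fallback, let $v$ be the first vertex of $U$ in the order of $H$, and let $N$ be its set of $H$-neighbors in $U$. They all come later than $v$, so $N$ is a clique of size at most $k$. Since $|U|\ge k+2$, the graph $H[U\setminus N]$ has at least two vertices, and $v$ is isolated in it. Thus line 4 has a separator to choose.

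Whichever $S$ it chooses, $U\setminus S$ splits into two nonempty parts with no $H$-edge between them, and hence no ∞-edge. The minimum cut in line 5 is therefore finite. The pairs in $S$ are already edges of $H$, so $H$ remains a certificate after line 6.

**Joining.** Both $A\cup S$ and $B\cup S$ are smaller than $U$, and $H$ is a certificate for each. The first recursive call leaves $G[B\cup S]$ unchanged, because the only pairs the two sets share lie in $S$ and are already ∞-edges. By induction, the calls give $k$-JTs on $A\cup S$ and $B\cup S$, each with a bag containing the ∞-clique $S$. Join these two bags by an edge.

A vertex outside $S$ occurs in only one of the two trees, so its bags remain connected. A vertex in $S$ occupies a subtree of each, and the new edge connects these subtrees. The result is a $k$-JT on $U$.

Finally, a subset of $U$ that was an ∞-clique at the start cannot meet both $A$ and $B$, because the cut is finite. It lies in $A\cup S$ or in $B\cup S$, and so by induction in a bag. ∎

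### 4.2 Running Time

Call an invocation of *findJT* *large* if $|U|\ge k+2$. Only large calls search for a separator.

**Claim 4.3 (SCG, Claim 5.5)** *There are at most $\max(0,n-k-1)$ large calls. The running time is polynomial in $n$, $k$ and the bit length of the weights.*

*Proof:* Let $r=|U|-k-1$. We show by induction that the recursion starting at $U$ contains at most $\max(0,r)$ large calls. For $r\le0$ it contains none. For $r\ge1$, let $p$ and $q$ be the corresponding numbers for $A\cup S$ and $B\cup S$. Then $p,q\le r-1$, and

$$p+q=r+|S|-k-1\le r-1.$$

Hence the number of large calls is at most

$$1+\max(0,p)+\max(0,q)=1+\max(0,p,q,p+q)\le r.$$

A large call solves at most $(k+1)(n-1)$ LPs, each with $O(n^2)$ variables and constraints, and runs min-fill on at most $2n$ candidates. It may also read a separator off $H$, for instance the set $N$ above, and compute one minimum cut. Rational LPs and minimum cuts with non-negative weights are solvable in polynomial time (Khachiyan [1979], Stoer and Wagner [1997]). For the minimum cut, replace $\infty$ by one more than the sum of the finite weights.

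The recursion below a call that is not large only lists the components of a graph on at most $k+1$ vertices. Assembling the tree requires one search for two bags containing $S$ per cut. ∎

The bound $|S|\le k$ is essential in this count. The fact that subproblems shrink limits only the depth of the recursion.

### 4.3 A Note on Variants

Proposition 4.2 uses only one property of *findSeparator*: it either fails or returns an accepted finite cut with $|S|\le k$. The proposition therefore also covers the combined objective in Section 5.1 of SCG, their weights for conditional random fields, and any finite number of retries after a rejected separator. Min-fill may be replaced by any method that produces a certificate.

An implementation might run *checkValid* on all of $V$ and keep one global $H$, the most recently adopted filled graph. In that case, add to the induction that $H$ contains every ∞-edge of $G$ when a call starts and when it returns. The cutting step preserves this property for the same reasons as before, and the rest of the proof is unchanged.

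## 5 Relation to prior work

The algorithm and its guarantees are due to SCG, whose analysis is the only earlier one we know. The ideas of protecting separators with infinite weights and of taking a fallback separator from a triangulation are also theirs. They reach their Proposition 5.4 through three claims:

- Their Claim 5.1 says that a chosen separator is never split. It survives as the last paragraph of our induction.
- Their Claim 5.2, stated without proof, passes from a treewidth bound on the ∞-edges to a $k$-JT. We do not need this implication, since we build the tree with one edge per cut.
- Their Claim 5.3 uses a triangulation of width at most $k$ to obtain a cut that preserves the treewidth bound and decides a new edge. We use the neighbors of one vertex in a stored graph. Since we measure progress by $|U|$, the cut does not have to decide any edge.

Our proof thus dispenses with the treewidth invariant, the correspondence between treewidth and triangulations, and the division of edges into kept, removed and undecided.

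The individual tools are classical. Orders in which later neighbors form cliques are the perfect elimination orders of Fulkerson and Gross [1965] and Rose et al. [1976]. Tarjan [1985] finds clique separators among the sets of later neighbors. Completing a separator and combining decompositions of the two sides is standard in treewidth algorithms (Becker and Geiger [1996], Bodlaender and Koster [2003]). In structure learning, Elidan and Gould [2008] maintain a triangulation that certifies a treewidth bound. Our contribution is the observation that these elementary steps alone give a complete analysis of *findJT*.

Section 3 follows the arguments of SCG, which adapt the usual random-radius rounding of the minimum cut LP. The separator problem is a form of network interdiction. For bicriteria algorithms and hardness results, see Burch et al. [2003], Chuzhoy et al. [2016] and Aissi et al. [2019].

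## 6 Conclusions and Future Work

We have shown by one induction that *findJT* returns a $k$-JT, and by a short count that it takes polynomial time. The only information the proof carries down the recursion is the filled graph that the algorithm already stores.

As in SCG, the guarantees on weight apply to a single cut, before the validity test. They do not compare the final tree with the best $k$-JT. It would be interesting to find conditions on the weights under which such a comparison holds.
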